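# Nearly optimal significance tests for monotone boolean regression on every partial order

Claude

*Autonomous unpublished manuscript*

A monotone boolean function can be fitted to noisy data by computing a minimum cut. We ask how strong a monotone relationship must be before a test can tell it from chance, when the error probability is unknown and strength is measured by total variation distance from independence. We answer to within a factor $O(\log N)$ for every fixed list of $N$ attribute vectors in which no vector makes up more than half of the list. The answer is the value of a multicommodity flow problem, and the flow supplies a polynomial-time test. A semidefinite program does the same, to within $O(\log^{5/4}N)$, when the probability of the outcome is an arbitrary monotone function. This is the classical problem of testing homogeneity against a partially ordered alternative. The latter guarantee extends to testing any given monotone model, provided every vector is observed at least twice and the model's probabilities are bounded away from 0 and 1. We also show that tests based on the error count of the best fit can lose a factor of order $N^{1/8}$.

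## 1. Introduction

Boros, Hammer and Hooker [5] introduced boolean regression so that a rule inferred from data could be tested for statistical significance. They found the best-fitting monotone rule by network flow, and proposed to compare its posterior probability with that of the best constant rule. They did not determine which relationships this test, or any other, is able to detect. That depends on how the observed attribute vectors are ordered, as three examples show.

### 1.1. SOME EXAMPLES

Suppose that we hold $N$ decisions of a loan officer and wish to know whether they depend on the applications at all.

If the applications are totally ordered by merit, we look for a trend in the decisions.

If they fall into mutually incomparable profiles, each seen $b\ge2$ times, there is no trend to look for. We check instead whether identical applications receive the same decision unusually often.

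Now let the applications form a zigzag $x^1<x^2>x^3<\cdots$, with no other comparisons. A monotone rule that changes value often along the zigzag produces a trend. A rule that changes value seldom produces agreement between nearby applications, although most of these are incomparable. A good test must balance the two kinds of evidence.

Table 1 gives the smallest detectable effect in each case, up to a logarithmic factor.

**Table 1.** Three designs.

| Design | Detectable effect |
|---|---|
| Chain | $N^{-1/2}$ |
| Incomparable profiles, each seen $b\ge2$ times | $(Nb)^{-1/4}$ |
| Zigzag | $N^{-3/10}$ |

### 1.2. ADVANTAGES OF A TEST BUILT FROM THE ORDER

We show that on *every* partial order, trend and pairwise agreement carry nearly all the available evidence, and that their proper weights can be computed in polynomial time. If no profile makes up more than half of the sample, then no test, however long it runs, can guarantee detection of effects that are smaller by more than a factor $O(\log N)$. For arbitrary monotone probabilities the factor is $O(\log^{5/4}N)$.

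Testing against ordered alternatives goes back to the trend test [2], Bartholomew's likelihood ratio test [3] and the maximin contrasts of Abelson and Tukey [1]; see [17]. Wei, Wainwright and Guntuboyina [20] found the detection radius of the likelihood ratio test for convex cones, with normal errors and Euclidean distance. They showed that this test is optimal for the chain and the orthant, but not for every cone. Related nearly sharp results are known for monotone distributions on the cube [18]. For unordered data, Valiant and Valiant [19] gave a goodness-of-fit test that is optimal instance by instance. Estimation on general orders is studied in [7, 15]. We know of no earlier result that determines the detectable effect for every order.

Several tools are borrowed. The duality between vertex lengths and flows with small squared load appears in [4, 13]. Our random functions use the exponential shifts of [16] and the random subsets of [6]. The $\chi^2$ method for lower bounds is standard [10], and the design of quadratic tests by convex optimization is developed in [12].

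### 1.3. OUTLINE OF THE PAPER

Section 2 defines the model and states the main theorems. Section 3 proves two general lemmas. Section 4 treats boolean functions, and section 5 arbitrary monotone probabilities. Section 6 returns to the examples, examines tests based on the best fit, and describes a computational obstacle to a finer theory. We have not tried to make the constants small.

## 2. Basic concepts

### 2.1. THE MODEL

A *design* is a fixed list of boolean vectors $x^v$, $v\in V$, with $|V|=N\ge4$. We write $u\preceq v$ if $x^u\le x^v$, and call $u$ and $v$ *tied* if $x^u=x^v$. Every finite partial order, with any numbers of repetitions, arises in this way. The *comparability graph* joins distinct $u,v$ when $u\preceq v$ or $v\preceq u$.

The outcomes $y_v\in\{0,1\}$ are independent, with $\Pr(y_v=1)=\theta_v$. We call $\theta$ *monotone* if $\theta_u\le\theta_v$ whenever $u\preceq v$. The null hypothesis is

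$H_0$: all $\theta_v$ have the same, unknown, value.

A bar denotes an average over $V$. The *effect size* is

$$\delta(\theta)=\frac1N\sum_v|\theta_v-\bar\theta|.$$

For a randomly chosen $v$, this is the total variation distance between the law of $(x^v,y_v)$ and the product of its marginals.

In a *boolean alternative*, $y_v$ is a noisy value of a monotone function $f:V\to\{0,1\}$. A 0 is misread with probability $p_0$ and a 1 with probability $p_1$, where $h=1-p_0-p_1>0$. Then

$$\theta=p_0+hf,\qquad \delta(\theta)=2h\bar f(1-\bar f).\tag{1}$$

The errors are *symmetric* if $p_0=p_1$, as in most of [5]. We call $f$ *balanced* if $1/4\le\bar f\le3/4$.

A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every null distribution. Its *power* at $\theta$ is its probability of rejecting there. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

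### 2.2. LAYOUTS

Let $\theta^0$ be a monotone reference vector, and put $\sigma_{uv}=|\theta^0_u-\theta^0_v|$. When testing $H_0$ we take $\theta^0$ constant, so that $\sigma=0$.

Given $\ell\in\mathbb R_+^V$, give each edge $uv$ of the comparability graph the length $\ell_u+\ell_v+2\sigma_{uv}$. Let $d$ be the shortest-path distance, which is infinite between components. Let $n(u,r)$ be the number of $v\ne u$ with $d(u,v)<r$.

A *layout* consists of such an $\ell$ and radii $a\in[0,1]^V$ satisfying

$$\sum_v\ell_v^2\le1,\qquad \sum_u a_u^4\,n(u,a_u)\le1,\qquad |a_u-a_v|\le d(u,v)\ \text{ for all }u,v.\tag{2}$$

The first inequality will limit the trend of a hidden relationship, and the second its pairwise agreement.

Let $\Gamma(\theta^0)$ be the supremum of $\bar a$ over all layouts. For constant $\theta^0$ we write simply $\Gamma$, and we let $\Delta$ be the same supremum over layouts whose radii are all equal. Taking $\ell=0$ shows that

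$$N^{-1/2}\le\Delta\le\Gamma\le\Gamma(\theta^0)\le1.$$

### 2.3. SIGNIFICANCE AND CONFIDENCE

Fix $\alpha\in(0,1/4)$. The positive constants $c$ and $C$ below depend only on $\alpha$, except where stated.

**THEOREM 1**

(a) For every design there is a level $\alpha$ test of $H_0$, computable in polynomial time, whose power is at least $1-\alpha$ at every boolean alternative with $\delta(\theta)\ge C\Delta$.

(b) Suppose that no vector is observed more than $N/2$ times. Then every level $\alpha$ test of $H_0$ has power at most $2\alpha$ at some boolean alternative with $\delta(\theta)\ge c\Delta/\log N$. This alternative can be taken to have balanced $f$ and symmetric errors.

**THEOREM 2**

(a) For every design there is a level $\alpha$ test of $H_0$, computable in polynomial time, whose power is at least $1-\alpha$ at every monotone $\theta$ with $\delta(\theta)\ge C\,\Gamma\log^{1/4}N$.

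(b) Suppose that no vector is observed more than $N/2$ times. Then every level $\alpha$ test of $H_0$ has power at most $2\alpha$ at some monotone $\theta$ with $\delta(\theta)\ge c\,\Gamma/\log N$.

**THEOREM 3**

Let $\theta^0\in[0,1]^V$ be monotone, and consider the null hypothesis $\theta=\theta^0$.

(a) Suppose that every observed vector is observed at least twice. Then there is a level $\alpha$ test whose power is at least $1-\alpha$ at every monotone $\theta$ with $\|\theta-\theta^0\|_1/N\ge C\,\Gamma(\theta^0)\log^{1/4}N$. For rational $\theta^0$ it is computable in polynomial time.

(b) Suppose that $\theta^0\in[\kappa,1-\kappa]^V$ with $\kappa>0$. Then every level $\alpha$ test has power at most $2\alpha$ at some monotone $\theta$ with $\|\theta-\theta^0\|_1/N\ge c\,\Gamma(\theta^0)/\log N$. Here $c$ depends also on $\kappa$.

The models $\theta^0$ that are not rejected in theorem 3(a) form a confidence region with coverage at least $1-\alpha$. Every confidence region defines such tests, so part (b) limits the ability of any region to exclude false models.

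## 3. The general testing problem

### 3.1. A QUADRATIC STATISTIC

When testing $H_0$, put $\tilde y=y-\bar y\mathbf 1$ and $g=\theta-\bar\theta\mathbf 1$. When testing $\theta=\theta^0$, put $\tilde y=y-\theta^0$ and $g=\theta-\theta^0$. In both cases the null hypothesis says that $g=0$.

Let $w,w'$ be vectors and $B$ a symmetric matrix with zero diagonal, each of norm at most 1. Define

$$S(z)=|w\cdot z|+|w'\cdot z|+|z^TBz|,\qquad T(z)=S(z)+\|Bz\|^2.$$

**LEMMA 1**

The test that rejects when $T(\tilde y)>3/\alpha$ has level $\alpha$. Its power is at least $1-\alpha$ whenever $S(g)\ge7/\alpha^2$.

*Proof*

Write $\tilde y=g+\zeta$, where $\zeta=P(y-\theta)$ and $P$ is the centering projection or the identity. The covariance matrix of $\zeta$ is at most $I/4$. Hence $E|z\cdot\zeta|\le\|z\|/2$ for every $z$, and $E\|B\zeta\|^2\le1/4$.

Let $Q=PBP$. If $P=I$, its diagonal vanishes. Otherwise $Q_{vv}=-2(B\mathbf 1)_v/N+\mathbf 1^TB\mathbf 1/N^2$, and $\sum_{u,v}|B_{uv}|\le N$ gives $\sum_v|Q_{vv}|\le3$. So the mean of $\zeta^TB\zeta$ is at most $3/4$ in absolute value. By independence its variance is at most $\|Q\|^2/4\le1/4$. Thus $E|\zeta^TB\zeta|\le5/4$.

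Now

$$|T(\tilde y)-T(g)|\le|w\cdot\zeta|+|w'\cdot\zeta|+|\zeta^TB\zeta|+\|B\zeta\|^2+2|Bg\cdot\zeta|+2|B^2g\cdot\zeta|,$$

and the right side has mean at most $3+2\|Bg\|$. Markov's inequality gives the level. If $S(g)\ge7/\alpha^2$, then $T(g)-3/\alpha\ge(3+2\|Bg\|)/\alpha$, because $\|Bg\|^2-2\|Bg\|/\alpha\ge-1/\alpha^2$. Markov's inequality then gives the power. □

The proof uses only that the outcomes are independent and lie in $[0,1]$. All three tests therefore apply to bounded numerical outcomes with means $\theta_v$.

### 3.2. WHEN NO TEST HAS POWER

For lower bounds we draw $\theta$ at random and then draw $y$. We use the following observation.

(∗) Suppose that the resulting law of $y$ is within total variation distance $\alpha/2$ of a null distribution, and that $\theta\in\Theta$ with probability at least $3/4$. Then every level $\alpha$ test has power at most $2\alpha$ at some member of $\Theta$.

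Indeed, the average power is at most $3\alpha/2$. Total variation distance is at most the square root of the $\chi^2$ divergence, which we now bound. The proof combines Janson's method [11] with a weighted form of the Caro–Wei random independent set.

**LEMMA 2**

Suppose that $\theta^0_v(1-\theta^0_v)\ge\nu>0$ for all $v$. Let $\theta=\theta^0+G\in[0,1]^V$ be random, with $|G_v|\le r_v$. Suppose that for each $v$ outside a fixed set $W$, $G_v$ is a function of a subfamily $\mathcal R_v$ of one family of independent random variables. Write $u\sim v$ if $u,v\notin W$ are distinct and $\mathcal R_u\cap\mathcal R_v\ne\emptyset$. Then the divergence of the law of $y$ from its law under $\theta^0$ satisfies

$$\ln(1+\chi^2)\le\frac1\nu\sum_{v\in W}r_v^2+\frac1\nu\sum_{v\notin W}(EG_v)^2+\frac1{\nu^2}\sum_{u\sim v}r_u^4,\tag{3}$$

where the last sum is over ordered pairs.

*Proof*

We may assume that $\mathcal R_v$ is empty when $r_v=0$. Let $G'$ be an independent copy of $G$, and put

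$$X_v=\frac{G_vG'_v}{\theta^0_v(1-\theta^0_v)},\qquad b_v=\frac{r_v^2}{\nu}.$$

Expanding the squared likelihood ratio gives $1+\chi^2=E\prod_v(1+X_v)$, with nonnegative factors. Also $|X_v|\le b_v$ and $EX_v\le(EG_v)^2/\nu$.

Bound the factors in $W$ by $e^{b_v}$. Any other vertex without $\sim$-neighbors contributes an independent factor, of mean at most $e^{EX_v}$. Let $V'$ be the set of remaining vertices, which we may suppose nonempty. It suffices to show that $Y=\sum_{v\in V'}(X_v-EX_v)$ satisfies $\ln Ee^Y\le\sum_{u\sim v}b_u^2$.

Give each $v\in V'$ an independent exponential clock of rate $b_v$. Let $I$ be the set of vertices whose clocks ring before those of all their neighbors, and let $\pi_I$ be the probability of a given $I$. This set is nonempty, contains no two neighbors, and contains $v$ with probability $q_v=b_v/(b_v+\sum_{u:u\sim v}b_u)$. Hence

$$Y=\sum_I\pi_IY_I,\qquad Y_I=\sum_{v\in I}\frac{X_v-EX_v}{q_v}.$$

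The terms of $Y_I$ are independent. By Hoeffding's lemma, $Ee^{tY_I}\le e^{t^2s_I^2/2}$, where $s_I^2=\sum_{v\in I}b_v^2/q_v^2$. Put $s=\sum_I\pi_Is_I$. By convexity,

$$Ee^Y\le\sum_I\frac{\pi_Is_I}{s}\,Ee^{sY_I/s_I}\le e^{s^2/2}.$$

Finally,

$$s^2\le\sum_I\pi_Is_I^2=\sum_{v\in V'}b_v^2+\sum_{u\sim v}b_ub_v\le2\sum_{u\sim v}b_u^2.\qquad\square$$

## 4. Boolean functions

### 4.1. A MULTICOMMODITY FLOW PROBLEM

If the comparability graph has no edge, then $\Delta=1$ and theorem 1(a) is vacuous. In sections 4.1 and 4.2 we assume that it has an edge.

A *flow* is a probability distribution on the simple paths of the graph that have at least one edge. The *load* $\lambda_v$ is the expected number of edges of the path that meet $v$. The *end matrix* $A$ has zero diagonal, and $A_{uv}=A_{vu}$ is half the probability that the ends of the path are $u$ and $v$. Put

$$\tau=\min_{\text{flows}}\max\{\|\lambda\|,\ \|A\|^{1/2}\}.\tag{4}$$

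Thus a good flow spreads its load over many observations and its ends over many pairs. A single edge shows that $\tau\le\sqrt2$.

**LEMMA 3**

We have $\tau/2\le\Delta\le2\tau$. Moreover, one can find in polynomial time a number $t\le8\Delta$ and a flow with $\|\lambda\|\le t$ and $\|A\|\le t^2$.

*Proof*

Take an optimal flow and a layout with common radius $a>0$. The expected length of the path is $\lambda\cdot\ell\le\tau$, so its ends are at distance at least $a$ with probability at most $\tau/a$. At most $a^{-4}$ ordered pairs of distinct points are at distance less than $a$. By Cauchy–Schwarz, the ends form such a pair with probability at most $\tau^2/a^2$. Hence $1\le\tau/a+\tau^2/a^2$, which gives $a\le2\tau$.

For the converse, let $\mathcal E(t)$ be the minimum over flows of $\|\lambda\|^2/t^2+\|A\|^2/t^4$. Fix $0<t<\tau$, so that $\mathcal E=\mathcal E(t)>1$. At a minimizing flow, moving mass onto a path $\gamma$ with ends $u,v$ cannot decrease the objective. Therefore

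$$t^{-2}\sum_{zz'\in\gamma}(\lambda_z+\lambda_{z'})+t^{-4}A_{uv}\ge\mathcal E.$$

Put $\ell=\lambda/(t\mathcal E)$. Then $\|\ell\|^2\le1/\mathcal E\le1$. The inequality shows that $A_{uv}>t^4\mathcal E/2$ whenever $u\ne v$ and $d(u,v)<t/2$. Since $\|A\|^2\le t^4\mathcal E$, there are at most $4/t^4$ such ordered pairs. So $\ell$ and the common radius $t/2$ form a layout, and $\Delta\ge\tau/2$.

With one commodity for each pair of observations, and arc flows as variables, $\mathcal E(t)$ is the value of a convex quadratic program of polynomial size. Deleting cycles only reduces the loads, and what remains decomposes into polynomially many paths. Rational convex quadratic programs can be solved exactly in polynomial time [14]. Try $t=4,2,1,\dots$ and keep the last value with $\mathcal E(t)\le1$. This inequality holds for $t\ge2\tau$ and fails for $t<\tau$. The search therefore takes $O(\log N)$ steps and ends with $t<4\tau\le8\Delta$. □

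### 4.2. SIGNIFICANCE OF REGRESSION

*Proof of theorem 1(a)*

Take $t$ and the flow from lemma 3. Direct each edge from its lower to its upper end, arbitrarily in case of a tie. Let $k_v$ be the expected number of edges of the path that point into $v$, minus the expected number that point out. Let $k'_v$ be the probability that $v$ is an end of the path. Since $|k_v|,k'_v\le\lambda_v$, we may apply lemma 1 with

$$w=k/t,\qquad w'=k'/t,\qquad B=A/t^2.$$

Consider a boolean alternative, so that $g=h(f-\bar f)$, and write $\delta=\delta(\theta)$. As $g$ is monotone, $k\cdot g$ is the expected total variation of $g$ along the path. This is at least the expected difference between its ends:

$$k\cdot g\ge\sum_{u,v}A_{uv}|g_u-g_v|.\tag{5}$$

Checking the three possible values of $f(u)+f(v)$ gives the identity

$$\delta=\frac2h\,g_ug_v+|g_u-g_v|-(1-2\bar f)(g_u+g_v).\tag{6}$$

Average (6) with the weights $A_{uv}$, which sum to 1. By (1) we have $2/h\le1/\delta$. Using (5), we obtain

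$$\delta\le|g^TAg|/\delta+|k\cdot g|+|k'\cdot g|.$$

If $\delta\ge t$, division by $t$ gives $S(g)\ge\delta/t$. Lemma 1 now proves the claim with $C=56/\alpha^2$. □

### 4.3. FUNCTIONS THAT ESCAPE DETECTION

We turn a layout into a random monotone function. Its values will be nearly unbiased, and independent at distant points.

*Proof of theorem 1(b)*

Take a layout with common radius $a\ge\Delta/2$, and put $L=\ln(N+1)$. Let $\eta\in(0,1)$ be small in terms of $\alpha$. We use the null value $\theta^0=1/2$ and alternatives $\theta=(1+hF)/2$, where $F=2f-1$. For balanced $f$, (1) gives $\delta(\theta)\ge3h/8$.

Suppose first that $a\sqrt N<1040L$. List the classes of tied observations in a linear extension of the order. Set $f=1$ on classes from the top until $N/4$ observations have been reached. No class exceeds $N/2$, so $f$ is balanced. With $h=\eta/\sqrt N$ and $W=V$, (3) gives $\ln(1+\chi^2)\le\eta^2$. Since $h\ge\eta a/(1040L)$, the claim follows from (∗).

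Now suppose that $a\sqrt N\ge1040L$. Put $\rho=a/8$ and $\beta=L/\rho$. Let $R_z$, $z\in V$, be independent exponential variables of rate $\beta$, conditioned to lie in $[0,\rho]$. Define

$$\phi_v=\max_z\,(R_z-d(z,v)).$$

Then $0\le\phi_v\le\rho$ and $|\phi_u-\phi_v|\le d(u,v)$. Moreover $\phi_v$ depends only on those $R_z$ with $d(z,v)\le\rho$.

The density of $\phi_v$ is at most $2\beta$. To see this, let $H_z$ be the distribution function of $R_z-d(z,v)$, for $z$ in the component of $v$. Since $e^{\beta\rho}=N+1$, we have $H_z'\le\beta(1-H_z+1/N)$ almost everywhere. So the density of the maximum is at most

$$\beta\sum_z(1-H_z)\prod_{z'\ne z}H_{z'}+\beta.$$

The sum is the probability that exactly one of the variables exceeds the argument, and so is at most 1.

Let $\phi'$ be an independent copy of $\phi$, and put $\Psi=\phi-\phi'$. Call $v$ *positive* if $\Psi_v>2\ell_v$ and *negative* if $\Psi_v<-2\ell_v$. These two events are equally likely. By the density bound, the probability that neither occurs is at most $8\beta\ell_v$. For comparable $u,v$ we have $|\Psi_u-\Psi_v|\le2\ell_u+2\ell_v$, so a positive point is never comparable to a negative one. Define

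$$f(v)=1\quad\text{if and only if some positive }u\text{ satisfies }u\preceq v.$$

This function is monotone. It equals 1 at positive points and 0 at negative points. Hence

$$|EF_v|\le8\beta\ell_v.\tag{7}$$

Let $W=\{v:\ell_v>\rho/2\}$, so that $|W|\le256/a^2$. No point of $W$ can be positive. For $v\notin W$, the value $f(v)$ therefore depends only on those $\Psi_u$ with $d(u,v)\le\rho$, and hence only on the random variables at points within distance $2\rho$ of $v$. In lemma 2 we thus have $u\sim v$ only if $d(u,v)\le4\rho<a$. By (2) there are at most $a^{-4}$ such ordered pairs. With $h=\eta a/L$, (3) and (7) give

$$\ln(1+\chi^2)\le256h^2/a^2+64\beta^2h^2+h^4/a^4\le4353\,\eta^2.$$

It remains to check that $f$ is usually balanced. The signs of the $\Psi_v$ have mean zero, and two of them are independent if their distance is at least $a$. Their sum therefore has second moment at most $N+a^{-4}$. Also $F_v$ differs from the sign of $\Psi_v$ with probability at most $8\beta\ell_v$. Since $\|\ell\|_1\le\sqrt N$,

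$$E|\bar F|\le\frac{\sqrt N+a^{-2}+16\beta\sqrt N}{N}\le\frac{130L}{a\sqrt N}\le\frac18.$$

So $f$ is balanced with probability at least $3/4$, and (∗) completes the proof. □

## 5. Arbitrary monotone probabilities

Identity (6) requires that $\theta$ take only two values. A general monotone $\theta$ can remain at its mean on one part of the design and vary on another, which is why $\Gamma$ allows unequal radii. We prove theorems 2 and 3 together. For theorem 2, take $\theta^0=1/2$ and $\kappa=1/2$, with $g$ still centered at $\bar\theta$.

### 5.1. A SEMIDEFINITE PROGRAM

Consider numbers $\mu_v\in[-1,1]$ and vectors $\mathbf g_v,\mathbf s_v$ of norm at most 1, subject to

$$|\langle\mathbf s_z,\mathbf g_v-\mathbf g_u\rangle|\le\mu_v-\mu_u+2\sigma_{uv}\qquad\text{for all }z\text{ and all }u\preceq v,\tag{8}$$

$$\|\mathbf g_v-\mathbf g_u\|^2\le\mu_v-\mu_u\qquad\text{for all }u\preceq v\text{ with }\sigma_{uv}=0.\tag{9}$$

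In terms of $\mu$ and the Gram matrix of the vectors, these conditions define a compact convex set $\mathcal K$ containing the origin. Put $M_{uv}=\langle\mathbf g_u,\mathbf g_v\rangle$ for $u\ne v$, and $M_{vv}=0$. Let

$$\omega=\max\Big\{\sum_v\langle\mathbf s_v,\mathbf g_v\rangle:\ \text{points of }\mathcal K\text{ with }\|\mu\|^2+\|M\|^2\le1\Big\}.$$

Every monotone $\theta$ gives a point of $\mathcal K$ with one-dimensional vectors, namely $\mu_v=\mathbf g_v=g_v$ and $\mathbf s_v=\operatorname{sign}g_v$. Indeed, for $u\preceq v$ we have $g_v-g_u=(\theta_v-\theta_u)-\sigma_{uv}$ with $0\le\theta_v-\theta_u\le1$.

**LEMMA 4**

Suppose that $\theta^0$ is constant, or that every observed vector is observed at least twice. Then

$$\omega\le14N\,\Gamma(\theta^0)(\log_2N)^{1/4}.$$

*Proof*

Take an optimal point, and put

$$\ell_v=|\mu_v|,\qquad b_v=\max_z|\langle\mathbf s_z,\mathbf g_v\rangle|,\qquad m_v=\ell_v^2+\sum_uM_{uv}^2.$$

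Then $0\le b_v\le1$, $\sum_vb_v\ge\omega$ and $\sum_vm_v\le1$. By (8), each function $v\mapsto\langle\mathbf s_z,\mathbf g_v\rangle$ is 1-Lipschitz for $d$, and therefore so is $b$. Write $m(U)=\sum_{v\in U}m_v$.

Let $U$ be a connected set in the comparability graph, with $|U|\ge2$. Suppose that $U$ lies within distance $t/4$ of a point at which $b>t/2$. We claim that

$$t^4|U|^2\le6400\,m(U).\tag{10}$$

Taking the inner product with the $\mathbf s_z$ that attains $b$ at that point gives $\|\sum_{v\in U}\mathbf g_v\|\ge t|U|/4$. On the other hand,

$$\Big\|\sum_{v\in U}\mathbf g_v\Big\|^2\le|U|\sqrt{m(U)}+\sum_{v\in U}\|\mathbf g_v\|^2.$$

If $\theta^0$ is constant, choose a neighbor $u\in U$ of $v$. By (9),

$$\|\mathbf g_v\|^2\le\|\mathbf g_v-\mathbf g_u\|^2+2M_{uv}\le\ell_u+\ell_v+2M_{uv}\le4\sqrt{m(U)}.$$

If instead $v$ is tied to some $u\ne v$, then (9) forces $\mathbf g_u=\mathbf g_v$, and so $\|\mathbf g_v\|^2=M_{uv}\le\sqrt{m_v}$. In both cases $t^2|U|^2/16\le5|U|\sqrt{m(U)}$, which is (10).

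For $t=1,1/2,1/4,\dots$ and integers $1\le j\le\log_2N$, let

$$X_{t,j}=\{v:\ t/2<b_v\le t,\quad 2^j\le1+n(v,t/8)<2^{j+1}\}.$$

Choose a maximal set of *centers* in $X_{t,j}$ at mutual distances at least $t/4$. Assign each point of $V$ at distance less than $t/4$ from a center to its nearest center, breaking ties by a fixed order.

The resulting cells are disjoint and cover $X_{t,j}$. Each is connected, since a shortest path from a point to its center stays in the cell. Each contains the open ball of radius $t/8$ about its center, and so has at least $2^j$ points. On every cell, $t/4<b_v<5t/4$. By (10),

$$t^4\sum_{v\in X_{t,j}}n(v,t/8)\le2\sum_{\text{cells }U}t^4|U|^2\le12800\sum_{v:\ t/4<b_v<5t/4}m_v.$$

A given $v$ occurs on the right for at most three values of $t$. Summing over $t$ and $j$ gives

$$\sum_vb_v^4\,n(v,b_v/8)\le38400\log_2N\le14^4\log_2N.$$

Hence $\ell$ and $a=b/(14(\log_2N)^{1/4})$ form a layout. □

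*Proof of theorems 2(a) and 3(a)*

For a vector $w$ and a symmetric matrix $B$ with zero diagonal, define

$$\Phi(w,B)=\sqrt{\|w\|^2+\|B\|^2}+\max_{\mathcal K}\Big(\sum_v\langle\mathbf s_v,\mathbf g_v\rangle-w\cdot\mu-\sum_{u,v}B_{uv}M_{uv}\Big).$$

By the minimax theorem, $\inf\Phi=\omega$. Choose $(w,B)$ and $\omega'>0$ with $\Phi(w,B)\le\omega'\le\omega+1$. Since $0\in\mathcal K$, both $w$ and $B$ have norm at most $\omega'$. Evaluating at the point of $\mathcal K$ given by a monotone $\theta$, we find

$$\|g\|_1\le\omega'+w\cdot g+g^TBg.$$

Apply lemma 1 with the vectors $w/\omega'$ and $0$ and the matrix $B/\omega'$. Then $S(g)\ge\|g\|_1/\omega'-1$. Lemma 4 gives $\omega'\le15N\,\Gamma(\theta^0)(\log_2N)^{1/4}$, and the stated power follows.

For the running time we use the following consequence of the ellipsoid method [8, chapter 4]. Given a weak membership oracle for a convex body with known inner and outer balls, and approximate values of a convex function, one can minimize the function over the body to prescribed accuracy in polynomial time.

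Merge the variables $\mu_v,\mathbf g_v$ of tied observations. Then $\mathcal K$ contains a ball of radius $\Omega(1/N)$. Its center has Gram matrix $I/(8N)$, and $\mu_v$ equal to $1/(2N)$ times the rank of the class of $v$ in a linear extension. So $\Phi$ can be evaluated to any required accuracy. It is convex, and as $\Phi(0,0)\le N$, it attains its minimum in the ball of radius $N$. A second application of the method finds $w$, $B$ and $\omega'$. □

### 5.2. PROBABILITIES THAT ESCAPE DETECTION

*Proof of theorems 2(b) and 3(b)*

Take a layout with $\bar a\ge\Gamma(\theta^0)/2$, and put $J=\lceil\log_2N\rceil+1$. Let $\eta\le\kappa/6$ be small in terms of $\alpha$ and $\kappa$.

If $\bar a\sqrt N<240J$, it suffices to hide an effect of order $N^{-1/2}$. For theorem 2 this was done at the start of section 4.3. For theorem 3, take $\theta=\theta^0+\eta/\sqrt N$ and apply (3) with $W=V$. So assume that $\bar a\sqrt N\ge240J$.

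Put $r_v=a_v/4$. For $1\le j\le J$, let $Z$ and $Z'$ be independent random subsets of $V$, each containing every point independently with probability $2^{-j}$. Define

$$\Psi_v=\min\{d(v,Z),r_v\}-\min\{d(v,Z'),r_v\}.$$

Then $E\Psi_v=0$, $|\Psi_v|\le r_v$ and $|\Psi_u-\Psi_v|\le2d(u,v)$.

We first choose $j$. Let $n_t$ be the number of points within distance $t$ of $v$, including $v$. Then

$$E|\Psi_v|=\int_0^{r_v}2q_t(1-q_t)\,dt,\qquad q_t=(1-2^{-j})^{n_t}.$$

For each $t$, some $j\le J$ has $1/4<n_t2^{-j}\le1/2$. For this $j$ we have $1/2\le q_t\le e^{-1/4}$, and the integrand is at least $1/3$. Summing over $j$ and $v$, we may fix a $j$ for which

$$E\|\Psi\|_1\ge N\bar a/(12J).\tag{11}$$

The value $\Psi_v$ depends only on which points at distance less than $r_v$ from $v$ belong to $Z$ and $Z'$. So $u\sim v$ implies

$$4d(u,v)<a_u+a_v\le2a_u+d(u,v),$$

and hence $d(u,v)<a_u$. By (2),

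$$\sum_{u\sim v}r_u^4\le1/256.\tag{12}$$

Put $\theta'=\theta^0+\eta\Psi$. Lemma 2, with $W=\emptyset$ and $\nu=\kappa/2$, shows that the resulting law of $y$ has $\ln(1+\chi^2)\le\eta^4/\kappa^2$.

The vector $\theta'$ need not be monotone. However, $\eta\le1/4$, so for $u\preceq v$

$$\theta'_u-\theta'_v\le-\sigma_{uv}+2\eta(\ell_u+\ell_v+2\sigma_{uv})\le2\eta(\ell_u+\ell_v).$$

It follows that the monotone vector

$$\theta_v=\max_{u\preceq v}\,(\theta'_u-2\eta\ell_u)$$

satisfies $|\theta_v-\theta'_v|\le2\eta\ell_v$. Both vectors lie in $[\kappa/2,1-\kappa/2]^V$. For every value of $\Psi$, the Kullback–Leibler divergence between the two laws of $y$ is at most

$$\sum_v\frac{(\theta_v-\theta'_v)^2}{\theta'_v(1-\theta'_v)}\le\frac{16\eta^2}{\kappa}.$$

By Pinsker's inequality and the preceding $\chi^2$ bound, the law of $y$ under the random $\theta$ is within $\alpha/2$ of the null law when $\eta$ is small.

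Finally we bound the effect from below. By (12) and Cauchy–Schwarz, both $\|\Psi\|_1$ and $\sum_v\Psi_v$ have variance at most

$$\sum_vr_v^2+\sum_{u\sim v}r_u^2\le N/16+N/16.$$

By Chebyshev's inequality, with probability at least $3/4$ both are within $3\sqrt N$ of their means. Also $\|\theta-\theta'\|_1\le2\eta\sqrt N$. On this event (11) gives, in either testing problem,

$$\|g\|_1\ge\eta\Big(\|\Psi\|_1-\Big|\sum_v\Psi_v\Big|-4\sqrt N\Big)\ge\eta\Big(\frac{N\bar a}{12J}-10\sqrt N\Big)\ge\frac{\eta N\bar a}{24J}.$$

Observation (∗) completes the proof. □

## 6. Particular designs

### 6.1. THE EXAMPLES REVISITED

By lemma 3, the order of $\Delta$ can be certified by one layout and one flow. For the first two rows of table 1, take $\ell=0$ and a uniformly random edge. For the zigzag, $\ell_v=N^{-1/2}$ gives $n(v,a)\le a\sqrt N$, so the radius $a=N^{-3/10}$ is allowed. A uniformly random subpath with at most $N^{1/5}$ edges gives the matching bound in (4).

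Two known rates appear in $\Gamma$ on taking $\ell=0$. For incomparable vectors observed $n_1,n_2,\dots$ times, radii proportional to $n_i^{-1/3}$ give $\Gamma\ge(\sum_in_i^{2/3})^{3/4}/N$. This involves the $2/3$-norm of [19]. For a chain with $\theta^0$ increasing linearly from $1/4$ to $3/4$, we get $\Gamma(\theta^0)=\Omega(N^{-2/5})$, the rate for Lipschitz alternatives [10].

The logarithm in theorem 1(b) cannot be removed. Take a $k$-regular bipartite expander, with $k$ fixed, and let its edges order one side below the other. For large $N$, the values $\ell_v=N^{-1/2}$ and $a=(\log_kN)/\sqrt N$ form a layout, because $n(v,a)\le2\sqrt N$. Now let $w=N^{-1/2}$ on the upper side and $w=-N^{-1/2}$ on the lower side. Edge expansion gives

$$w\cdot g=\frac1{k\sqrt N}\sum_{\text{edges }uv}|g_u-g_v|=\Omega\big(\delta(\theta)\sqrt N\big).$$

By lemma 1, effects of order $N^{-1/2}=O(\Delta/\log N)$ are detectable.

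### 6.2. TESTS BASED ON THE BEST FIT

The significance level in [5] is computed from the error counts of the fitted function and of a constant function. No recalibration of these counts can give theorem 1.

**THEOREM 4**

There are designs with $\Delta=O(N^{-3/8})$ that have the following property. Suppose that a level $\alpha$ test of $H_0$ uses only $\sum_vy_v$ and the least and greatest error counts of monotone functions. Then for any $h=o(N^{-1/4})$, its power is at most $\alpha+o(1)$ at some balanced boolean alternative with symmetric errors and this value of $h$.

*Proof*

Take $k+1$ incomparable vectors. Observe $k$ of them twice and the last $b$ times, where $b$ is even and $b/k^{3/4}\to1$. A random edge within the last class shows that $\Delta=O(b^{-1/2})=O(N^{-3/8})$.

Set $f=1$ on the last class, and choose its other values by fair coins. Then $f$ is balanced with probability $1-o(1)$. The outcomes on the pairs have divergence $\chi^2=(1+h^4)^k-1=o(1)$ from fair coins, so we may replace them by fair coins.

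Let $n_i$ count the pairs with $i$ ones, and let $R$ count the ones in the last class. The least error count is $e=n_1+\min\{R,b-R\}$, and the greatest is $N-e$. The test therefore depends only on

$$(n_1,n_2)+\big(\min\{R,b-R\},\ \max\{R-b/2,0\}\big).$$

Both under this alternative and under $\theta=1/2$, the second vector is independent of the first, and differs from $(b/2,0)$ by $O(hb+\sqrt b)=o(\sqrt k)$ in mean. By the local limit theorem, an integer shift of size $o(\sqrt k)$ changes the law of $(n_1,n_2)$ by $o(1)$ in total variation. The average power is thus at most $\alpha+o(1)$. □

### 6.3. RARE OUTCOMES

Theorem 1 combines the error probability and the size of $f$ into the single number $\delta$. One might hope for a test that is nearly optimal for each error probability separately. There is a computational obstacle, of the kind found for dense subgraphs in [9].

We use the *planted clique conjecture* in the following form. No randomized polynomial-time algorithm distinguishes, with nonvanishing advantage, the random graph $G(n,1/2)$ from the same graph with a clique added on a set that contains each vertex independently with probability $n^{-0.51}$.

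**THEOREM 5**

There are designs with $N=n^2$ for which the following holds when $p_0=p_1=1/3$. Some test of $H_0$ has level $o(1)$ and power $1-o(1)$ at every nonconstant monotone $f$ with at least $n^{0.9}$ ones. Under the planted clique conjecture, every polynomial-time level $\alpha$ test has power at most $\alpha+o(1)$ at some nonconstant monotone $f$ with at least $n^{0.97}$ ones.

*Proof*

Take one observation for each vertex and each edge of $K_n$, with every edge below its two ends. Add a least element observed $\binom n2$ times, and let $\hat\theta$ be its mean outcome. A nonconstant $f$ vanishes there, so $\hat\theta$ estimates the baseline probability with standard error $O(1/n)$.

Put $k=\lceil n^{0.55}\rceil$. Reject if the sum of $y_v-\hat\theta$ over the vertices exceeds $n^{0.52}$, or if its sum over the edges inside some $k$-set exceeds $n^{0.85}$. Hoeffding's inequality and a union bound over at most $n^k$ sets give level $o(1)$. If $f=1$ on at least $k$ vertices, the first sum detects it. Otherwise at least $n^{0.9}-k$ edges with $f=1$ lie inside one $k$-set, and the second sum detects it.

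For the second claim, take an instance of the clique problem. Mark each vertex with probability $1/2$, and resample by fair coins all pairs that meet a marked vertex. Give outcome 1 with probability $2/3$ to each present edge and each unmarked vertex, and outcome 0 to the other edges and vertices. Give the least element independent outcomes of mean $1/3$.

Without a planted clique, this is the null distribution $\theta=1/3$. With one, condition on the unmarked part of the clique, and let $f$ indicate its vertices and edges. This $f$ is monotone, and has at least $n^{0.97}$ ones with probability $1-o(1)$. The outcomes follow the boolean alternative for $f$, except that the other vertices have mean $1/3-O(n^{-0.51})$. This discrepancy is $o(1)$ in total variation. A test violating the claim would therefore solve the clique problem. □
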